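# The optimal error of derivative free methods under Kantorovich conditions in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equations in a real Hilbert space with $F'(0)=I$, $\|F(0)\|\le h\le 1/2$, center-Lipschitz constant $1$ and Lipschitz constant $K\ge1$ for $F'$. Put $q=1-\sqrt{1-2h}$. In infinite dimension and for $h<1/2$, we prove that the least worst-case error of a deterministic method using $n$ values of $F$ is asymptotic to
$$\sqrt{\frac{q(1-q)}{\mathrm e\,(2-q)}}\;\frac{q^n}{\sqrt n},$$
whatever the value of $K$. For all $n$, all $h\le1/2$ and all dimensions at least $2n+2$, we determine this error up to absolute constants. It is of order $1/n$ when $h=1/2$. If $Kh\le 3/8$, the inverse free Broyden's method attains the order $q^n/\sqrt n$, with a constant depending only on $h$ and $K$. The superlinear semi-local error bounds that have been stated for this method in Hilbert space cannot hold under Kantorovich conditions alone.

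*AMS Mathematics Subject Classification (2010):* 65J15; 47J25; 65Y20

*Key words and phrases:* Broyden's method; Hilbert space; semi-local convergence; center-Lipschitz condition; optimal error bounds

## 1. Introduction

Let $F$ map an open ball of a real Hilbert space $H$ into $H$. We ask how accurately a solution $x^\star$ of
$$F(x)=0 \tag{1.1}$$
can be approximated from $n$ values of $F$, when the inverse derivative is known at the starting point only. A standard method for this problem is the inverse free Broyden's method (BM) [2]:
$$x_{k+1}=x_k-A_kF(x_k),\qquad A_{k+1}=A_k-\frac{A_kF(x_{k+1})\langle y_k,\cdot\rangle}{\langle y_k,y_k\rangle}, \tag{1.2}$$
where $y_k=F(x_{k+1})-F(x_k)$.

Argyros and George [1], building on Galperin [5], state semi-local error bounds for BM. They tighten the earlier bounds by using a center condition and a restricted domain. In their Lipschitz case, with coinciding starting points and after normalization, the hypotheses are
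$$\|F(0)\|\le h,\qquad \|F'(x)-I\|\le\|x\|,\qquad \|F'(x)-F'(y)\|\le K\|x-y\|, \tag{1.3}$$
and the convergence criterion is $Kh\le1/2$.

We determine how far any error bound based on (1.3) can be improved. Let $q=1-\sqrt{1-2h}$ and $\dim H=\infty$. For $h<1/2$, Theorem 3.5 gives the exact asymptotics of the optimal error of deterministic methods. It is an explicit multiple of $q^n/\sqrt n$, independent of $K$. The same theorem gives uniform two-sided bounds up to $h=1/2$. Theorem 4.4 shows that BM has the optimal order if $Kh\le3/8$. The modified Newton method has worst-case error of order $q^n$, so in this range updating $A_k$ gains a factor of order exactly $\sqrt n$.

Semi-local analysis of Broyden updates goes back to Dennis [4]. Superlinear convergence in finite dimension is proved in [3], and the explicit rates in [9] involve the Frobenius norm of the initial operator error. In Hilbert space, Griewank [6] related the local rate to the essential norm of that error, so the possibility of merely linear convergence is known.

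The closest lower bounds concern linear equations and contractions [10, 11, 12, 13]. Recently Jang and Ryu [7] proved that the Picard rate is optimal for smooth contractions even when derivatives are available. These results do not cover (1.3). The only affine maps satisfying (1.3) are translations, and Newton's method converges quadratically on this class when $Kh<1/2$. We use the adaptive choice of coordinates of Nemirovsky and Yudin [11], together with new extremal quadratic maps. The factor $n^{-1/2}$ appears because an equation whose contraction factor at the solution is close to $q$ must be close to a scalar equation along the segment $[0,x^\star]$.

Section 2 defines the class of equations and the optimal error. Section 3 treats arbitrary methods and Section 4 treats BM. Section 5 compares the results with [1].

## 2. Preliminaries: the class of equations and the optimal error

We write $U(z,R)$ and $\bar U(z,R)$ for open and closed balls. Throughout, $0<h\le1/2$, $1\le K\le\infty$ and $q=1-\sqrt{1-2h}$, so that $h=q-q^2/2$.

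**Definition 2.1.** The class $\mathcal F(h,K)$ consists of the $C^1$ maps $F:U(0,2)\to H$ satisfying (1.3). The last condition in (1.3) is omitted if $K=\infty$.

**Remark 2.2.** Let $c_0\le c$ be the center and restricted Lipschitz constants of the divided difference in [1, Theorem 4.2]. Let $x_{-1}=x_0$, $\|A_0F(x_0)\|\le\delta_0$ and $L_0=2c_0\|A_0\|$. Then $x\mapsto L_0A_0F(x_0+x/L_0)$ satisfies (1.3) with $h=L_0\delta_0$ and $K=c/c_0$.

Conversely, let $F\in\mathcal F(h,K)$ with $K<\infty$. The divided difference $\int_0^1F'(x+s(y-x))\,ds$ has $c_0=1/2$ and $c=K/2$, and $U(0,2)$ is the restricted domain of [1]. Criterion (4.5) of [1] becomes $Kh\le1/2$.

For $F\in\mathcal F(h,K)$, put $G(x)=x-F(x)$ and $b=G(0)$. The center condition gives
$$\|G(x)-G(y)\|\le\|x-y\|\int_0^1\|x+s(y-x)\|\,ds\le\frac{\|x\|+\|y\|}{2}\,\|x-y\|. \tag{2.1}$$
The next result is classical [8].

**Lemma 2.3.** *The map $G$ sends $\bar U(0,q)$ into itself. Equation (1.1) has exactly one solution $x^\star$ in $\bar U(0,1)$, and $\|x^\star\|\le q$. The modified Newton method $x_0=0$, $x_{k+1}=G(x_k)$ satisfies*
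$$\|x_n-x^\star\|\le q-\tau_n\le q^{n+1}/2\qquad(n\ge1),$$
*where $\tau_0=0$ and $\tau_{k+1}=h+\tau_k^2/2$.*

*Proof.* By (2.1), $\|G(x)\|\le h+\|x\|^2/2$, and by induction $\|x_{k+1}-x_k\|\le\tau_{k+1}-\tau_k$. The numbers $\tau_k$ increase to $q$, with $q-\tau_1=q^2/2$ and $q-\tau_{k+1}=(q-\tau_k)(q+\tau_k)/2$. This proves existence and the estimates. For distinct points of $\bar U(0,1)$, the integral in (2.1) is less than $1$. This proves uniqueness. ∎

We write $r=\|x^\star\|$ and, for any iteration, $\Delta_k=\|x_k-x^\star\|$.

**Definition 2.4.** A *method using $n$ values* consists of a point $x_0\in U(0,2)$ and arbitrary maps $\Phi_k:H^k\to U(0,2)$, $1\le k\le n$. It computes
$$x_k=\Phi_k\big(F(x_0),\dots,F(x_{k-1})\big).$$
The *optimal error* is
$$\mathcal E_n(h,K)=\inf_{\text{methods}}\ \sup_{F\in\mathcal F(h,K)}\Delta_n .$$

We also need the sequence $t_0=0,\ t_1=h,\ t_2,\dots$ generated by the secant method for $f(t)=t-h-t^2/2$. Its errors $\sigma_k=q-t_k$ are positive and satisfy
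$$\sigma_0=q,\qquad \sigma_1=\frac{q^2}{2},\qquad \sigma_{k+1}=\frac{\sigma_k\sigma_{k-1}}{2-t_k-t_{k-1}}. \tag{2.2}$$

## 3. Semi-local error bounds for arbitrary methods

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Put $V_0=\{0\}$ and $V_k=\operatorname{span}\{e_0,\dots,e_{k-1}\}$. The first lemma is a version of the argument in [10, 11].

**Lemma 3.1.** *Suppose that $I-G$ belongs to $\mathcal F(h,1)$ on $\ell^2$, that its solution is $x^\star$, and that $G$ maps $V_k$ into $V_{k+1}$ for every $k$. If $\dim H\ge2n+2$, then for every $K\ge1$,*
$$\mathcal E_n(h,K)\ge\operatorname{dist}(x^\star,V_n).$$

*Proof.* We may assume $x^\star\notin V_n$. Let $f_k=e_k$ for $k<n$, and let $f_n$ be the normalized component of $x^\star$ orthogonal to $V_n$. For orthonormal vectors $u_0,\dots,u_n\in H$, define
$$Tx=\sum_{k=0}^n\langle x,u_k\rangle f_k,\qquad F(x)=x-T^*G(Tx).$$
Then $F\in\mathcal F(h,1)$. Its solution is $T^*x^\star$, since $TT^*x^\star=x^\star$.

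Given a method, we choose the $u_k$ successively. Once $x_k$ is known, take a unit vector $u_k$ orthogonal to $x_0,\dots,x_k,u_0,\dots,u_{k-1}$. For $k<n$, every later choice of this kind gives
$$Tx_k=\sum_{j<k}\langle x_k,u_j\rangle e_j\in V_k,\qquad G(Tx_k)\in V_{k+1}.$$
Hence $F(x_k)$ is determined by $u_0,\dots,u_k$, and so is $x_{k+1}$. The construction is therefore consistent. Finally,
$$\|T^*x^\star-x_n\|\ge\langle T^*x^\star-x_n,u_n\rangle=\langle x^\star,f_n\rangle=\operatorname{dist}(x^\star,V_n).\qquad∎$$

For $x=te_0+z$ with $z\perp e_0$, define, as for complex numbers,
$$x^2=(t^2-\|z\|^2)e_0+2tz .$$
Then $\|x^2\|=\|x\|^2$, and $x\in V_k$ implies $x^2\in V_k$.

**Lemma 3.2.** *Let $m\ge1$, let $u\in V_m$ be a unit vector, and let $w\in V_2$ satisfy $\|w\|\le1$. Define a linear operator $W$ by $We_0=w$ and $We_k=e_{k+1}$ for $k\ge1$. For $x=p+v$ with $p\in V_m$ and $v\perp V_m$, put*
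$$Q_u(x)=p^2+2\langle p,u\rangle v-\|v\|^2u^2,\qquad G_u(x)=he_0+\tfrac12WQ_u(x).$$
*Then $G_u$ satisfies the hypotheses of Lemma 3.1. Moreover, $Q_{e_0}(x)=x^2$.*

*Proof.* The quadratic form $p\mapsto\langle p^2,u^2\rangle$ is represented by a self-adjoint operator of norm at most $1$, and it equals $1$ at $u$. Thus $u$ is an eigenvector with eigenvalue $1$, and
$$\langle p^2,u^2\rangle\ge2\langle p,u\rangle^2-\|p\|^2 .$$
Since $p^2,u^2\in V_m$, it follows that
$$\|Q_u(x)\|^2=\|p\|^4-2\|v\|^2\langle p^2,u^2\rangle+\|v\|^4+4\langle p,u\rangle^2\|v\|^2\le\|x\|^4 .$$

Write $Q_u(x)=B(x,x)$ with $B$ symmetric and bilinear. Polarization gives $\|B(x,y)\|\le(\|x\|^2+\|y\|^2)/2$, and hence $\|B(x,y)\|\le\|x\|\|y\|$ by scaling. As $\|W\|\le1$ and $G_u'(x)=WB(x,\cdot)$, we get $I-G_u\in\mathcal F(h,1)$.

We have $Q_u(V_k)\subseteq V_k$, because $v=0$ if $k\le m$, and $p^2,u^2,v\in V_k$ if $k>m$. Also $WV_k\subseteq V_{k+1}$. The last assertion follows from the definition of $x^2$. ∎

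We now choose $w$. For $0<\delta\le q^2/4$, put $t=q-\delta$ and
$$Z=\frac{t^4/4-(t-h)^2}{1-t^2/2}=\frac{\delta\,(1-q+\delta/2)\,\big(q^2-(1+q)\delta+\delta^2/2\big)}{1-t^2/2}. \tag{3.1}$$
The first expression gives $Z<t^2$. In the second, the last factor of the numerator lies in $[q^2/2,q^2]$, and $1-q+\delta/2\le1-t\le1-t^2/2$. Hence $0<Z\le\delta q^2$. Define
$$\zeta=\sqrt{Z(1-t^2)},\qquad w=\frac{2\big((t-h)e_0+\zeta e_1\big)}{t^2-Z},\qquad \bar x=te_0+\zeta\sum_{k\ge1}t^{k-1}e_k .$$

**Lemma 3.3.** *We have $\|w\|\le1$, $\|\bar x\|\le q$ and $G_{e_0}(\bar x)=\bar x$. For $n\ge1$,*
$$\operatorname{dist}(\bar x,V_n)^2=Zt^{2n-2}.$$

*Proof.* By (3.1),
$$(t-h)^2+\zeta^2=t^4/4-Zt^2/2\le(t^2-Z)^2/4,$$
so $\|w\|\le1$. Summing geometric series gives the distance formula and
$$\|\bar x\|^2=t^2+Z\le q(q-\delta)+\delta q^2\le q^2 .$$
Finally, $G_{e_0}(\bar x)=he_0+\frac12(t^2-Z)w+\zeta\sum_{k\ge2}t^{k-1}e_k=\bar x$. ∎

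For the upper bound, it is enough to lengthen the first step of the modified Newton method:
$$x_0=0,\qquad x_1=-\frac qh\,F(0),\qquad x_{k+1}=x_k-F(x_k)\quad(k\ge1). \tag{3.2}$$

**Lemma 3.4.** *Let $F\in\mathcal F(h,\infty)$, and write $r=q(1-\varepsilon)$ with $0\le\varepsilon\le1$. The iterates (3.2) stay in $\bar U(0,q)$, and*
$$\Delta_1^2\le\frac{2q^3}{2-q}\,\varepsilon(1-q+q\varepsilon),\qquad \Delta_{k+1}\le\Delta_k\min\Big\{q\Big(1-\frac\varepsilon2\Big),\ r+\frac{\Delta_k}2\Big\}\quad(k\ge1).$$

*Proof.* Since $\|x_1\|\le q$, the inclusion and the second estimate follow from Lemma 2.3 and (2.1).

Put $\lambda=q/h=2/(2-q)$. We have $\|b\|\le h$ and, by (2.1), $\|x^\star-b\|\le r^2/2$. Therefore
$$\Delta_1^2=\lambda\|x^\star-b\|^2+\lambda(\lambda-1)\|b\|^2-(\lambda-1)r^2\le\frac{(q^2-r^2)\big(2q(1-q)+q^2-r^2\big)}{2(2-q)} .$$
Now use $q^2-r^2\le2q^2\varepsilon$. ∎

**Theorem 3.5.** *Let $0<h\le1/2$ and $1\le K\le\infty$.*

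*(a) If $n\ge1$ and $\dim H\ge2n+2$, then*
$$\frac{\Theta_n}{9}\le\mathcal E_n(h,K)\le4\Theta_n,\qquad\text{where}\quad\Theta_n=q^{n+1}\,\frac{\sqrt{1+nq(1-q)}}{1+nq}.$$

*(b) If $h<1/2$ and $\dim H=\infty$, then*
$$\lim_{n\to\infty}\frac{\sqrt n}{q^n}\,\mathcal E_n(h,K)=\sqrt{\frac{q(1-q)}{\mathrm e\,(2-q)}},$$
*and the worst-case error of method (3.2) has the same asymptotics.*

*Proof. Upper bound in (a).* If $nq\le1$, Lemma 2.3 gives $\mathcal E_n\le q^{n+1}/2\le\Theta_n$. For every $n$, Lemma 3.4 gives, for method (3.2),
$$\Delta_n^2\le2q^{2n+1}\varepsilon(1-q+q\varepsilon)\,\mathrm e^{1-n\varepsilon}\le2q^{2n+1}\Big(\frac{1-q}n+\frac{2q}{n^2}\Big). \tag{3.3}$$
If $nq\ge1$, then $nq\ge(1+nq)/2$, and the right side is at most $16\Theta_n^2$.

*Lower bound in (a).* Take $\delta=q^2/(4(1+nq))$ in (3.1). Then
$$(1+q)\delta\le\frac{q^2}4,\qquad 1-q+\frac\delta2\ge\frac{1+nq(1-q)}{8(1+nq)},\qquad \Big(\frac tq\Big)^{n-1}\ge1-\frac{n\delta}q\ge\frac34 .$$
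By Lemmas 3.1–3.3,
$$\mathcal E_n^2\ge Zt^{2n-2}\ge\frac3{128}\cdot\frac9{16}\,\Theta_n^2\ge\frac{\Theta_n^2}{81}.$$

*Upper bound in (b).* Consider method (3.2). If $\varepsilon\ge n^{-1/2}$, the first inequality in (3.3) gives $\Delta_n^2\le2q^{2n}\mathrm e^{1-\sqrt n}=o(q^{2n}/n)$.

If $\varepsilon<n^{-1/2}$, Lemma 3.4 gives $\sum_{k\ge1}\Delta_k\le\Delta_1/(1-q)=O(n^{-1/4})$ and
$$\Delta_n\le\Delta_1r^{n-1}\exp\Big(\sum_{k\ge1}\frac{\Delta_k}{2r}\Big).$$
Hence, uniformly in $F$,
$$\Delta_n^2\le(1+o(1))\,\frac{2q(1-q)}{2-q}\,q^{2n}\,\varepsilon\,\mathrm e^{-2(n-1)\varepsilon}\le(1+o(1))\,\frac{q(1-q)}{\mathrm e\,(2-q)}\,\frac{q^{2n}}n .$$

*Lower bound in (b).* The coordinates of $\bar x$ decay with ratio $t$, which is smaller than $\|\bar x\|$. We recover this loss by changing $u$.

Fix $m\ge2$. Write $\bar x=\bar p+\bar v$ with $\bar p\in V_m$ and $\bar v\perp V_m$, and take $u=\bar p/\|\bar p\|$. Let $\delta\to0$, with $q$ and $m$ fixed. By (3.1),
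$$Z=\frac{2q^2(1-q)}{2-q^2}\,\delta+O(\delta^2),\qquad \|\bar p\|^2=t^2+Z(1-t^{2m-2}). \tag{3.4}$$
Since $\|\bar v\|$ and $\|u-e_0\|$ are $O(\sqrt Z)$, we have
$$Q_u(\bar x)-\bar x^2=2(\|\bar p\|-t)\bar v-\|\bar v\|^2(u^2-e_0)=O(Z^{3/2}).$$
The map $G_u$ is a $q$-contraction of $\bar U(0,q)$. Its fixed point therefore satisfies $x^\star=\bar x+O(Z^{3/2})$.

Put $\rho=\langle x^\star,u\rangle=\|\bar p\|+O(Z^{3/2})$. The equation $x^\star=G_u(x^\star)$ gives exactly
$$\langle x^\star,e_{k+1}\rangle=\rho\,\langle x^\star,e_k\rangle\qquad(k\ge m),$$
while $\langle x^\star,e_m\rangle=\zeta t^{m-1}(1+O(Z))$. Since $t$ and $\rho$ tend to $q$, we obtain, uniformly for $n\ge m$,
$$\operatorname{dist}(x^\star,V_n)^2=\frac{\langle x^\star,e_m\rangle^2\rho^{2(n-m)}}{1-\rho^2}=(1+o(1))\,Z\rho^{2n-2}.$$
By (3.4),
$$\rho^2=q^2-\mu Z+O(Z^{3/2}),\qquad \mu=\frac{2-q}{q(1-q)}+q^{2m-2}.$$

Choose $\delta$ proportional to $1/n$, so that $Z\sim q^2/(\mu n)$. Then $\rho^{2n-2}\sim q^{2n-2}/\mathrm e$. Lemmas 3.1 and 3.2 yield
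$$\liminf_{n\to\infty}\,nq^{-2n}\mathcal E_n^2\ge\frac1{\mathrm e\mu}.$$
Letting $m\to\infty$ completes the proof. ∎

## 4. Semi-local convergence analysis of BM

Method (3.2) uses the value of $h$. We now show that BM, which uses neither $h$ nor $K$, has the same order of error.

In this section $Kh\le3/8$, so $q\le1/2$. We apply BM to $F\in\mathcal F(h,K)$ with $x_0=0$ and $A_0=I$. The letter $C$ and the $O$-terms stand for bounds depending only on $h$ and $K$. We put $\theta=0.85$ and
$$F_k=F(x_k),\quad s_k=x_{k+1}-x_k,\quad J=F'(x^\star),\quad E_k=I-JA_k,$$
$$\hat y_k=\frac{y_k}{\|y_k\|},\qquad P_k=I-\hat y_k\langle\hat y_k,\cdot\rangle,\qquad d_k=\frac{y_k-Js_k}{\|y_k\|}.$$
The update in (1.2) can be written as
$$A_{k+1}=A_kP_k+\frac{s_k\langle y_k,\cdot\rangle}{\|y_k\|^2}. \tag{4.1}$$
Consequently,
$$A_{k+1}y_k=s_k,\qquad E_{k+1}=E_kP_k+d_k\langle\hat y_k,\cdot\rangle,\qquad F_{k+1}=E_kF_k+\|y_k\|d_k . \tag{4.2}$$
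Computing $E_{k+1}E_{k+1}^*$ gives
$$\|E_{k+1}\|^2\le\|E_k\|^2+\|d_k\|^2. \tag{4.3}$$
Once some $F_k$ vanishes, we keep $x_k$ and $A_k$ fixed and set $\hat y_k=d_k=0$. Then (4.2) and (4.3) remain valid.

**Lemma 4.1.** *BM is well defined. For all $j,k\ge0$,*
$$\|E_k\|\le0.72,\qquad C^{-1}\Delta_k\le\|F_k\|\le C\Delta_k,\qquad \|d_k\|\le C\Delta_k,\qquad \Delta_{k+j}\le C\theta^j\Delta_k .$$

*Proof.* Replacing $F$ by $KF(\cdot/K)$ multiplies $x_k$ and $x^\star$ by $K$, and leaves $A_k$, $E_k$ and $d_k$ unchanged. So we may assume $F\in\mathcal F(3/8,1)$. Then $\Delta_0\le1/2$, $\|E_0\|\le1/2$ and $\|J^{-1}\|\le2$, and (2.1) gives $\Delta_1\le1/8$.

Let $J_k$ be the mean of $F'$ over $[x_k,x_{k+1}]$, and put $\mu_k=(\Delta_k+\Delta_{k+1})/2$. Then $y_k=J_ks_k$ and $\|J_k-J\|\le\mu_k$. Whenever $\|I-J_k\|<1$, we obtain
$$\|d_k\|\le\frac{\mu_k}{1-\|I-J_k\|}. \tag{4.4}$$

*The first two steps.* We have $\|I-J_0\|\le3/16$. Hence $\|F_1\|\le\frac3{16}\|F_0\|\le\frac9{128}$ and $\|y_0\|\ge\frac{13}{16}\|F_0\|$. By (1.2), $s_1=\langle y_0,F_0\rangle\|y_0\|^{-2}F_1$. It follows that
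$$\|s_1\|\le\tfrac{16}{13}\|F_1\|,\qquad \|x_2\|\le\|s_0\|+\|s_1\|\le\tfrac6{13},\qquad \|J_1-J_0\|\le\tfrac3{13}.$$
By (4.1), $F_2=(I-J_0)P_0F_1+(J_1-J_0)s_1$. Thus
$$\|F_2\|\le0.472\,\|F_1\|\le1/30 .$$
Both $x_2$ and $x^\star$ lie in $\bar U(0,1/2)$, so $\Delta_2\le2\|F_2\|\le1/15$. Since $\|I-J_1\|\le0.42$, estimate (4.4) gives $\|d_0\|\le5/13$ and $\|d_1\|\le1/6$. By (4.3), $\|E_k\|^2\le0.426$ for $k\le2$.

*The remaining steps.* Put $w_k=J(x_k-x^\star)$. Then
$$\Delta_k\le2\|w_k\|,\qquad \|F_k-w_k\|\le\Delta_k^2/2\le2\|w_k\|^2,$$
and $\|w_2\|\le\frac1{30}+\frac1{450}\le0.036$. Suppose that $\|E_j\|\le0.72$ and $\|w_j\|\le0.036\,\theta^{j-2}$ for $2\le j\le k$. For these $j$, the identity $w_{j+1}=E_jw_j-(I-E_j)(F_j-w_j)$ gives
$$\|w_{j+1}\|\le(0.72+1.72\cdot0.072)\|w_j\|\le\theta\|w_j\|.$$
Hence $\mu_j\le0.0666\,\theta^{j-2}$ and $\|I-J_j\|\le1/2+\mu_j$. In particular, $y_j\ne0$ unless $x_j=x^\star$. By (4.4), $\|d_j\|\le0.154\,\theta^{j-2}$. Therefore
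$$\|E_{k+1}\|^2\le0.426+\frac{0.154^2}{1-\theta^2}<0.72^2,$$
which completes the induction.

All iterates lie in $\bar U(0,0.6)$, where $\|F'-I\|\le0.6$. The remaining assertions follow from this, (4.4) and the contraction estimates above. ∎

The updates can raise $\|E_k\|$ above $r$. The next lemma shows that this costs only a bounded factor over the whole run. Its proof adapts the Frobenius norm argument of [3]. The principle that compact parts of the operator error do not affect the rate appears in [6].

**Lemma 4.2.** *Let $\bar r=\max\{r,q/2\}$. Then $\Delta_n\le C\,\bar r^{\,n-m}\Delta_m$ for all $n\ge m\ge0$.*

*Proof.* By (4.2) and Lemma 4.1, the self-adjoint operator $E_{k+1}^*E_{k+1}-P_kE_k^*E_kP_k$ has rank at most two and norm at most $C\theta^k$. Let $D_k$ be its positive part. Define positive semidefinite operators of finite rank by
$$S_0=0,\qquad S_{k+1}=P_kS_kP_k+D_k .$$
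Since $\|E_0\|\le r$, induction gives $E_k^*E_k\le r^2I+S_k$.

Put $|v|_k=\langle S_kv,v\rangle^{1/2}$ and $\eta_k=|\hat y_k|_k$. Then
$$\operatorname{tr}S_{k+1}=\operatorname{tr}S_k-\eta_k^2+\operatorname{tr}D_k .$$
Hence $\|S_k\|\le C$ and $\sum_k\eta_k^2\le C$.

Since $P_kF_k=P_kF_{k+1}$, we have $F_k=P_kF_{k+1}+\langle F_k,\hat y_k\rangle\hat y_k$. Thus
$$|F_k|_k\le|F_{k+1}|_{k+1}+\eta_k\|F_k\|.$$
Iterating this inequality and using Lemma 4.1, we get
$$|F_k|_k\le\beta_k\|F_k\|,\qquad \beta_k=C\sum_{j\ge0}\theta^j\eta_{k+j}.$$
Minkowski's inequality gives $\sum_k\beta_k^2\le C$. By (4.2),
$$\|F_{k+1}\|\le\Big(\sqrt{r^2+\beta_k^2}+C\theta^k\Big)\|F_k\|\le\bar r\,\big(1+C\beta_k^2+C\theta^k\big)\|F_k\|.$$
The product of the factors $1+C\beta_k^2+C\theta^k$ is bounded, and $\|F_k\|$ is comparable to $\Delta_k$. ∎

When $r$ is close to $q$, BM initially follows the scalar secant sequence. This produces an additional small factor.

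**Lemma 4.3.** *There is $\varepsilon_0\in(0,q/2]$, depending only on $h$ and $K$, with the following property. If $0<\varepsilon\le\varepsilon_0$, $q-r\le\varepsilon$ and $m=\lfloor\varepsilon^{-1/4}\rfloor$, then*
$$\Delta_m\le C\sqrt\varepsilon\,q^m .$$

*Proof.* Since $q\le1/2$, (2.2) gives $\sigma_{k+1}\le\sigma_k/2$, and also $\sigma_{k+1}\le\sigma_k\sigma_{k-1}$ for $k\ge1$. Thus $\sigma_k$ and $\sigma_{k+1}/\sigma_k$ decay faster than every geometric sequence.

*Step 1: $F$ is almost scalar on $[0,x^\star]$.* Put $g=x^\star/q$, so that $1/2\le\|g\|\le1$. Define
$$\omega(t)=F(tg)-f(t)g\qquad(0\le t\le q).$$
Then $\omega(q)=0$ and $\omega(0)=hg-b$. Also $tg-\omega'(t)=G'(tg)g$ has norm at most $t\|g\|$. Squaring gives $\|\omega'(t)\|^2\le2t\langle\omega'(t),g\rangle$. As $2t\le1$, we obtain
$$\int_0^q\|\omega'(t)\|^2dt\le\langle b-hg,g\rangle\le h\|g\|(1-\|g\|)\le\varepsilon .$$
The Cauchy–Schwarz inequality gives the first estimate in
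$$\|\omega(t)\|\le\sqrt{\varepsilon(q-t)},\qquad \|Jg-(1-q)g\|=\|\omega'(q)\|\le C\varepsilon^{1/3}. \tag{4.5}$$
The second follows from the first at $t=q-\varepsilon^{1/3}$ and Taylor's formula, since $\omega'$ is $(K+1)$-Lipschitz. Here we take $\varepsilon_0\le q^3$.

*Step 2: comparison of the iterates.* Put
$$\xi_k=x_k-t_kg,\qquad \varphi_k=F_k-f(t_k)g,\qquad v_k=J\xi_k .$$
Both $x_k$ and $t_kg$ are within $C\theta^k$ of $x^\star$. By (1.3) and (4.5),
$$\|\varphi_k-v_k\|\le C\theta^k\|v_k\|+\sqrt{\varepsilon\sigma_k}. \tag{4.6}$$

For $k\ge1$, let $\alpha_k=f(t_k)/(f(t_k)-f(t_{k-1}))$. Then $t_{k+1}=t_k-\alpha_k(t_k-t_{k-1})$, and so $|\alpha_k|\le2\sigma_k/\sigma_{k-1}\le C\theta^k$. The secant equation in (4.2) gives
$$x_{k+1}=x_k-\alpha_ks_{k-1}-A_k(F_k-\alpha_ky_{k-1}).$$
Subtracting the scalar recursion, we find
$$\xi_{k+1}=(1-\alpha_k)\xi_k+\alpha_k\xi_{k-1}-A_k\big((1-\alpha_k)\varphi_k+\alpha_k\varphi_{k-1}\big).$$
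Apply $J$ and use (4.6). This yields
$$\|v_{k+1}\|\le\|E_k\|\|v_k\|+C\theta^k(\|v_k\|+\|v_{k-1}\|)+C\sqrt{\varepsilon\sigma_{k-1}} .$$
The initial values are $v_0=0$ and $v_1=-J\omega(0)=O(\sqrt\varepsilon)$.

Let $\kappa=\max\{q,\sup_k\|E_k\|\}$, so that $q\le\kappa\le0.72$. The numbers $M_k=\max_{j\le k}\kappa^{-j}\|v_j\|$ satisfy
$$M_{k+1}\le(1+C\theta^k)M_k+C\sqrt\varepsilon\,q^{-k}\sqrt{\sigma_{k-1}} .$$
Both $\sum\theta^k$ and $\sum q^{-k}\sqrt{\sigma_{k-1}}$ converge. Hence, for all $k$,
$$\|\xi_k\|\le C\sqrt\varepsilon\,\kappa^k,\qquad \|\varphi_k\|\le C\sqrt\varepsilon . \tag{4.7}$$

*Step 3: $\kappa\le q+C\varepsilon^{1/4}$.* Let $\Pi$ be the orthogonal projection onto $\mathbb Rg$. Put $a_0=1$ and $a_{k+1}=2/(2-t_k-t_{k+1})$, so that $1\le a_k\le1/(1-q)$. Define $\bar A_k=I-\Pi+a_k\Pi$. Let $N$ be the first index with $\sigma_N\le\varepsilon^{1/4}$.

For $k<N$, the number $\ell_k=t_{k+1}-t_k$ is at least $\sigma_k/2>\varepsilon^{1/4}/2$. By (4.7),
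$$s_k=\ell_kg+O(\sqrt\varepsilon),\qquad y_k=\ell_kg/a_{k+1}+O(\sqrt\varepsilon).$$
If $\varepsilon_0$ is small enough, then $y_k\neq0$ and
$$\|P_k-(I-\Pi)\|+\Big\|\frac{s_k\langle y_k,\cdot\rangle}{\|y_k\|^2}-a_{k+1}\Pi\Big\|\le\frac{C\sqrt\varepsilon}{\sigma_k}.$$
By (4.1), $\|A_{k+1}-\bar A_{k+1}\|\le\|A_k-\bar A_k\|+C\sqrt\varepsilon/\sigma_k$. Since $\sum_{k<N}1/\sigma_k\le2\varepsilon^{-1/4}$, we get $\|A_k-\bar A_k\|\le C\varepsilon^{1/4}$ for $k\le N$.

By (4.5), $E_0\Pi=q\Pi+O(\varepsilon^{1/3})$. Hence, for $k\le N$,
$$E_k=E_0(I-\Pi+\gamma_k\Pi)+O(\varepsilon^{1/4}),\qquad \gamma_k=\frac{1-a_k(1-q)}q\in[0,1].$$
Thus $\|E_k\|\le q+C\varepsilon^{1/4}$ for $k\le N$. By (4.2), the bound extends to all $k$, because
$$\sum_{k\ge N}\|d_k\|\le C\Delta_N\le C(\sigma_N+\|\xi_N\|)\le C\varepsilon^{1/4}.$$

*Step 4: conclusion.* Step 3 and the choice of $m$ give $\kappa^m\le Cq^m$. Also $\sigma_m\le Cq^m/(m+1)^2\le C\sqrt\varepsilon\,q^m$. The assertion follows from $\Delta_m\le\sigma_m+\|\xi_m\|$ and (4.7). ∎

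**Theorem 4.4.** *Suppose $Kh\le3/8$. There is $C=C(h,K)$ such that, in every real Hilbert space and for every $F\in\mathcal F(h,K)$, BM started at $x_0=0$, $A_0=I$ is well defined and satisfies*
$$\|x_n-x^\star\|\le C\,\frac{q^n}{\sqrt n}\qquad(n\ge1).$$
*If $\dim H\ge2n+2$, its worst-case error exceeds $\mathcal E_n(h,K)$ by at most a factor depending only on $h$ and $K$.*

*Proof.* Put $\varepsilon=\max\{q-r,1/n\}$. If $\varepsilon>\varepsilon_0$, then either $n<1/\varepsilon_0$ or $\bar r\le q-\varepsilon_0$. In both cases Lemma 4.2 with $m=0$ gives the estimate.

If $\varepsilon\le\varepsilon_0$, then $\bar r=r$. Moreover, $m=\lfloor\varepsilon^{-1/4}\rfloor\le n$ and $(q/r)^m\le(1+2\varepsilon/q)^m\le C$. Lemmas 4.2 and 4.3 give
$$\Delta_n\le C\sqrt\varepsilon\,r^n\le C\,\frac{q^n}{\sqrt n}\,\sqrt{1+n(q-r)}\;\mathrm e^{-n(q-r)/q}\le C\,\frac{q^n}{\sqrt n}.$$
The last assertion follows from Theorem 3.5(a). ∎

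## 5. Applications

Let $\dim H=\infty$. For $K=1$, the bound stated for BM in [1, Lemma 3.4(e)], which underlies [1, Theorem 4.2(d)], is $\Delta_n\le\sigma_n$, with $\sigma_n$ given by (2.2).

**Case 1: Strict inequality, $h<1/2$.** Here $\sigma_n$ decays faster than every geometric sequence. By Theorem 3.5, for all large $n$ no method using $n$ values satisfies this bound on $\mathcal F(h,1)$. The counterexamples are quadratic maps.

The discrepancy comes from formulas (3.5) and (3.11) of [1], which use $A_k^{-1}=[x_k,x_{k-1};F]$ for the given regularly continuous divided difference. That identity defines the secant method. The update (1.2) ensures only $A_ky_{k-1}=s_{k-1}$. For $Kh\le3/8$, Theorem 4.4 supplies a valid bound of the best possible order.

The discrepancy does not depend on taking $x_{-1}=x_0$. For our quadratic maps, $[x,y;F]=F'((x+y)/2)$. Any small $x_0=-x_{-1}\ne0$ therefore still gives $A_0=I$ and satisfies criterion (4.5) of [1] strictly, and Lemma 3.1 allows this starting point.

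**Case 2: Equality, $h=1/2$.** Now (2.2) becomes $1/\sigma_{k+1}=1/\sigma_k+1/\sigma_{k-1}$, so $\sigma_n$ decays geometrically. Theorem 3.5(a) gives instead
$$\frac1{9(n+1)}\le\mathcal E_n(1/2,K)\le\frac4{n+1}.$$
Accuracy $\varepsilon$ thus requires a number of values of $F$ of order exactly $1/\varepsilon$.

**Remark 5.1.** (a) The two refinements in [1] have different effects on the optimal error. A smaller center constant lowers $h$, and hence the base $q$. A smaller restricted constant only lowers $K$. By Theorem 3.5, the ratio $\mathcal E_n(h,\infty)/\mathcal E_n(h,1)$ never exceeds $36$, and it tends to $1$ if $h<1/2$.

(b) The bound $q-\tau_n$ in Lemma 2.3 is attained by $G(x)=(h+\langle x,u\rangle^2/2)u$ with $\|u\|=1$. For $h<1/2$, the sequence
$$q^{-n}(q-\tau_n)=q\prod_{k<n}\frac{q+\tau_k}{2q}$$
has a positive limit. So the modified Newton method misses the optimal error by a factor of order $\sqrt n$.

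(c) The lower bounds remain valid if each of the $n$ rounds may request finitely many values $F(x)$ and products $F'(x)v$. In the proof of Lemma 3.1, choose $u_k$ orthogonal also to all points and vectors submitted up to that round. Then use $G'(x)V_k\subseteq V_{k+1}$ for $x\in V_k$. In particular, the bounds cover matrix free Newton–Krylov methods, with each inner iteration counted as a round.

## Conclusion

For $h<1/2$ we found the exact asymptotics of the optimal deterministic error under conditions (1.3) in infinite dimension. For all $h\le1/2$ we found its order, uniformly in $n$ and $h$. The center constant and the initial residual determine both, and BM attains the optimal order when $Kh\le3/8$. We have not determined the exact constant at $h=1/2$, or whether BM converges on the whole class when $3/8<Kh\le1/2$.

## References

[1] Argyros, I. K., and George, S. An inverse free Broyden's method for solving equations. Published online June 17, 2021.

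[2] Broyden, C. G. A class of methods for solving nonlinear simultaneous equations. *Math. Comp. 19* (1965), 577–593.

[3] Broyden, C. G., Dennis, J. E., and Moré, J. J. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl. 12* (1973), 223–245.

[4] Dennis, J. E. On the convergence of Broyden's method for nonlinear systems of equations. *Math. Comp. 25* (1971), 559–567.

[5] Galperin, A. Broyden's method for operators with regularly continuous divided differences. *J. Korean Math. Soc. 52*, 1 (2015), 43–65.

[6] Griewank, A. The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. *SIAM J. Numer. Anal. 24* (1987), 684–705.

[7] Jang, U., and Ryu, E. K. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947 (2026).

[8] Kantorovich, L. V., and Akilov, G. P. *Functional Analysis*. Pergamon Press, Oxford, 1982.

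[9] Lin, D., Ye, H., and Zhang, Z. Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv:2109.01974 (2021).

[10] Nemirovsky, A. S. Information-based complexity of linear operator equations. *J. Complexity 8* (1992), 153–175.

[11] Nemirovsky, A. S., and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[12] Park, J., and Ryu, E. K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of the 39th International Conference on Machine Learning* (2022).

[13] Sikorski, K. *Optimal Solution of Nonlinear Equations*. Oxford University Press, 2001.
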